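\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of the worst case formula in absolute value
linear programming with interval data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An absolute value linear program with interval coefficients has a whole range
of optimal values. Hlad\'{\i}k proved that, under nondegenerate basis
stability, the worst of them equals a natural lower bound and can be read off
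from the solution of one system of absolute value equations. We give a short,
self-contained proof. It compares two points directly, by writing the
difference of their absolute values as a diagonal matrix times their
difference. Neither strong duality nor the theory of interval linear systems
is needed. Nondegeneracy serves only to make the optimal solution unique, so
the formula holds for degenerate bases too. This answers a question of
Hlad\'{\i}k.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\paragraph{Absolute value linear programming.}
Given $A,D\in\R^{m\times n}$ with $D\geq0$, $b\in\R^m$ and $c\in\R^n$, the
absolute value linear programming (AVLP) problem asks for
\begin{align}\label{avlp}
f(A,b,c,D)=\max\ c^Tx \st Ax-D|x|\leq b.
\end{align}
The value is $-\infty$ for an infeasible problem and $+\infty$ for an
unbounded one. Programs with absolute values go back to
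Mangasarian~\cite{Man2007}, and the form \eqref{avlp} to Hlad\'{\i}k and
Hartman~\cite{HlaHar2023}. We are concerned with how small $f$ can be when the
data are only known to lie in intervals.

\paragraph{Notation.}
Absolute values, signs and inequalities of vectors and matrices are understood
entry by entry, with $\sgn(0)=1$. For an index set $B$, we write $A_B$ and
$b_B$ for the rows of $A$ and the entries of $b$ with indices in~$B$. The
matrix $\diag(z)$ is diagonal with diagonal~$z$, the vector $e_j$ is the $j$th
column of the identity matrix, $\|\cdot\|$ is the Euclidean norm, and
$A^{-T}=(A^{-1})^T$.

\paragraph{Interval computation.}
Bold letters denote interval matrices and vectors. Thus
$\bm{A}=[\lo{A},\hi{A}]$ consists of all $A$ with $|A-A_c|\leq A_\Delta$,
where $A_c=\frac12(\lo{A}+\hi{A})$ is the midpoint and
$A_\Delta=\frac12(\hi{A}-\lo{A})$ is the radius. For $s\in[-1,1]^n$, put
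\begin{align*}
A(s)\coloneqq A_c+A_\Delta\diag(s)\in\bm{A},\qquad
c(s)\coloneqq c_c-\diag(s)c_\Delta\in\bm{c}.
\end{align*}
In \cite{Hla2025}, these are denoted by $A_{e,-s}$ and $c_{-s}$.

\paragraph{Preliminaries.}
Let $x,y\in\R^n$. Since $\bigl||x_j|-|y_j|\bigr|\leq|x_j-y_j|$ for each $j$,
we have
\begin{align}\label{slope}
|x|-|y|=\diag(z)(x-y)\quad\mbox{for some }z\in[-1,1]^n.
\end{align}
This identity is a standard tool for absolute value equations. For example,
Zamani and Hlad\'{\i}k~\cite{ZamHla2023} use it to estimate how the solution
depends on the right-hand side.

\paragraph{Interval AVLP problem.}
We fix interval data $\bm{A},\bm{b},\bm{c},\bm{D}$ of the sizes above, with
$\lo{D}\geq0$. A \emph{realization} is a problem \eqref{avlp} whose data are
chosen from these intervals, and the \emph{interval AVLP problem} is the
collection of all realizations.

\paragraph{The goal: The worst case optimal value.}
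The quantity of interest is
\begin{align*}
\lo{f}\coloneqq\inf\ f(A,b,c,D)
 \st A\in\bm{A},\ b\in\bm{b},\ c\in\bm{c},\ D\in\bm{D}.
\end{align*}
In linear programming (LP), where $D=0$, it is a classical object
\cite{Hla2009,Roh2006}, and so is basis stability \cite{Bee1978,Hla2014}.
Basis stability was carried over to a single AVLP problem in
\cite[Section~6]{HlaHar2023} and to interval AVLP problems by
Hlad\'{\i}k~\cite{Hla2025}. The main result of the latter paper, its
Theorem~2, determines $\lo{f}$ from one system of absolute value equations,
provided the stable basis is nondegenerate.

The proof in \cite{Hla2025}, the only one we know of, has two stages. First,
$\lo{f}$ and a lower bound on it are each expressed by a program in the basic
constraints, using LP duality repeatedly together with the theorems of
Oettli--Prager and Gerlach (Propositions 5 and~6 there). Second, these
constraints are shown to be active, by averaging the optimality conditions
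over all orthants that contain an optimal point and invoking nondegeneracy
(Theorem~1 and Corollary~2 there). Unique solvability of the resulting
equations is quoted from the literature.

We start instead from the solution of the equations and check that it is
optimal. Two applications of \eqref{slope} then replace both stages.
Section~\ref{secGen} proves the two known facts that we need, so that nothing
rests on a citation, and Section~\ref{secStab} contains the new argument.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{General results}\label{secGen}

\paragraph{A lower bound.}
At a fixed point $x$, the least favorable values of the objective and of the
constraint functions are
\begin{align*}
g(x)\coloneqq c_c^Tx-c_\Delta^T|x|,\qquad
G(x)\coloneqq A_cx+(A_\Delta-\lo{D})|x|.
\end{align*}
They give the bound of \cite[Proposition~2]{Hla2025},
\begin{align}\label{lower}
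\lo{f}^L\coloneqq\max\ g(x)\st G(x)\leq\lo{b}.
\end{align}

\begin{proposition}\label{propLower}
The inequality $\lo{f}^L\leq\lo{f}$ always holds.
\end{proposition}

\begin{proof}
If $G(x)\leq\lo{b}$, then every realization satisfies
$Ax-D|x|\leq G(x)\leq b$ and $c^Tx\geq g(x)$. Its optimal value is therefore
at least $g(x)$.
\end{proof}

\paragraph{Absolute value equations.}
The next statement is due to Wu and Shen \cite[Theorem~3.2]{WuShe2021}, who
derive it from the theory of linear complementarity; see also
Rohn~\cite{Roh2004}. We prove it by minimizing the residual, a device also
used in Clarke's proof of his inverse function theorem~\cite{Cla1976}.

\begin{proposition}\label{propGave}
Let $P,Q\in\R^{n\times n}$ and $d\in\R^n$. If $P+Q\diag(z)$ is nonsingular for
all $z\in[-1,1]^n$, then $Px+Q|x|=d$ has exactly one solution.
\end{proposition}

\begin{proof}
Put $R(x)\coloneqq Px+Q|x|-d$. By \eqref{slope},
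$R(x)-R(y)=(P+Q\diag(z))(x-y)$, so $R$ is injective. On each of the $2^n$
closed orthants, $R$ agrees with an invertible affine map. Hence $R(\R^n)$ is
closed and contains a point $r=R(x)$ of least norm. Put $p\coloneqq P^Tr$ and
$q\coloneqq Q^Tr$. For each $j$ and real $t$,
\begin{align*}
0\leq\|R(x+te_j)\|^2-\|r\|^2
 &=2tp_j+2\bigl(|x_j+t|-|x_j|\bigr)q_j+O(t^2)\\
 &\leq 2tp_j+2|t|\,|q_j|+O(t^2).
\end{align*}
Dividing by $|t|$ and letting $t\to0$ from either side gives
$|p_j|\leq|q_j|$. Thus $p+\diag(z)q=0$ for some $z\in[-1,1]^n$. This says that
$(P+Q\diag(z))^Tr=0$, and so $r=0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Basis stability}\label{secStab}

\paragraph{Stable bases.}
Let $B\subseteq\{1,\dots,m\}$ have $n$ elements, let $N$ be its complement,
and put
\begin{align*}
\bm{A}^*\coloneqq\bigl[A_c-A_\Delta-\hi{D},\ A_c+A_\Delta+\hi{D}\bigr].
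\end{align*}
As in \cite{Hla2025}, the interval AVLP problem is \emph{$B$-stable} if $B$ is
an optimal basis of the LP problem $\max\{c^Tx;\ Mx\leq b\}$ for all
$M\in\bm{A}^*$, $b\in\bm{b}$ and $c\in\bm{c}$. Explicitly, for all such data,
$M_B$ is nonsingular and
\begin{align}
\label{primal} M_NM_B^{-1}b_B&\leq b_N,\\
\label{dual}   M_B^{-T}c&\geq0.
\end{align}
The stability is \emph{nondegenerate} if always $M_B^{-T}c>0$.

Since $c^Th=(M_B^{-T}c)^TM_Bh$, condition \eqref{dual} shows that, for all
$M\in\bm{A}^*$, $c\in\bm{c}$ and $h\in\R^n$,
\begin{align}\label{mono}
M_Bh\leq0\quad\Longrightarrow\quad c^Th\leq0.
\end{align}
In the nondegenerate case the conclusion is strict for $h\neq0$, because then
$M_Bh\neq0$. We will apply these conditions to the matrices
\begin{align*}
M(s,z)\coloneqq A(s)-\lo{D}\diag(z),\qquad s,z\in[-1,1]^n.
\end{align*}
They belong to $\bm{A}^*$, as
$|M(s,z)-A_c|\leq A_\Delta+\lo{D}\leq A_\Delta+\hi{D}$.

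\paragraph{Comparison of two points.}
The key observation is that \eqref{mono} carries over to the nonlinear
functions $G$ and~$g$, because one vector $z$ linearizes both of them.

\begin{proposition}\label{propComp}
Under $B$-stability, $G(x)_B\leq G(y)_B$ implies $g(x)\leq g(y)$. If the
stability is nondegenerate and $x\neq y$, it implies $g(x)<g(y)$.
\end{proposition}

\begin{proof}
With $z$ from \eqref{slope},
\begin{align*}
G(x)-G(y)=M(z,z)(x-y),\qquad g(x)-g(y)=c(z)^T(x-y).
\end{align*}
Apply \eqref{mono} to $h=x-y$.
\end{proof}

\paragraph{Worst case optimal value.}
Consider the system of absolute value equations
\begin{align}\label{gave}
(A_c)_Bx+(A_\Delta-\lo{D})_B|x|=\lo{b}_B,
\end{align}
that is, $G(x)_B=\lo{b}_B$, and the associated problems
\begin{align}
\label{maxLe} \max\ g(x)&\st G(x)_B\leq\lo{b}_B,\\
\label{minGe} \min\ g(x)&\st G(x)_B\geq\lo{b}_B,\\
\label{maxEq} \max\ g(x)&\st G(x)_B=\lo{b}_B,\\
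\label{minEq} \min\ g(x)&\st G(x)_B=\lo{b}_B.
\end{align}
The nondegenerate case of the following statement is
\cite[Theorem~2]{Hla2025}.

\begin{theorem}\label{thmMain}
Under $B$-stability, system \eqref{gave} has exactly one solution~$x^*$. This
point is optimal for each of the problems \eqref{lower} and
\eqref{maxLe}--\eqref{minEq}, and
\begin{align*}
\lo{f}=\lo{f}^L=c_c^Tx^*-c_\Delta^T|x^*|.
\end{align*}
If the stability is nondegenerate, none of these five problems has another
optimal solution.
\end{theorem}

\begin{proof}
The matrices $(A_c)_B+(A_\Delta-\lo{D})_B\diag(z)=M(z,z)_B$, $z\in[-1,1]^n$,
are nonsingular. By Proposition~\ref{propGave}, system \eqref{gave} has a
unique solution $x^*$, which settles \eqref{maxEq} and~\eqref{minEq}.
Proposition~\ref{propComp}, applied to the pairs $(x,x^*)$ and $(x^*,x)$,
shows that $x^*$ is optimal for \eqref{maxLe} and \eqref{minGe}, and uniquely
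so in the nondegenerate case.

Put $s\coloneqq\sgn(x^*)$. Then $G(x^*)=M(s,s)x^*$, so
$x^*=M(s,s)_B^{-1}\lo{b}_B$, and \eqref{primal} gives
$G(x^*)_N\leq\lo{b}_N$. Thus $x^*$ is feasible for \eqref{lower}. Since
\eqref{maxLe} is a relaxation of \eqref{lower}, optimality and uniqueness pass
to \eqref{lower}. In particular, $\lo{f}^L=g(x^*)$.

Finally, let $x$ be feasible for the realization
$(A(s),\lo{b},c(s),\lo{D})$, and take $z$ from \eqref{slope} with $y=x^*$.
Since $G(x^*)=A(s)x^*-\lo{D}|x^*|$, we have
\begin{align*}
M(s,z)_B(x-x^*)=\bigl(A(s)x-\lo{D}|x|\bigr)_B-\lo{b}_B\leq0.
\end{align*}
By \eqref{mono}, $c(s)^Tx\leq c(s)^Tx^*=g(x^*)$. Together with
Proposition~\ref{propLower}, this yields
\[
\lo{f}\leq f\bigl(A(s),\lo{b},c(s),\lo{D}\bigr)\leq g(x^*)
 =\lo{f}^L\leq\lo{f}.\qedhere
\]
\end{proof}

The last line also shows that $\lo{f}$ is attained, by the realization already
identified in~\cite{Hla2025}. Propositions 5 and~6, Theorem~1 and Corollary~2
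of that paper each equate $\lo{f}$ or $\lo{f}^L$ with the value of one of
\eqref{maxLe}--\eqref{minEq}, so they all follow from Theorem~\ref{thmMain}.
In particular, $\lo{f}^L$ is the value of \eqref{maxEq} even for a degenerate
basis. This answers the third question in \cite[Section~4]{Hla2025}.

For the uniqueness of the optimal solution, nondegeneracy cannot be dropped.

\begin{example}
Take the interval AVLP problem
\begin{align*}
\max\ [1,2]x_1+[0,1]x_2 \st
 &[3,7]x_1-|x_1|\leq-4,\\
 &[3,7]x_2-|x_2|\leq6.
\end{align*}
The matrices in $\bm{A}^*$ are diagonal, with diagonal entries in $[2,8]$.
Hence the basis $B=\{1,2\}$ is stable, and it is degenerate because $c_2$ may
vanish. Here
\begin{align*}
G(x)=5x+|x|,\qquad g(x)=\min(x_1,2x_1)+\min(0,x_2),
\end{align*}
so $x^*=(-1,1)^T$ and Theorem~\ref{thmMain} gives $\lo{f}=-2$. As a check, the
realization with diagonal coefficients $a_1,a_2\in[3,7]$ has the optimal value
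\begin{align*}
-\frac{4c_1}{a_1+1}+\frac{6c_2}{a_2-1},
\end{align*}
whose minimum is $-2$. The point $(-1,t)^T$ is optimal for \eqref{lower} and
\eqref{maxLe} whenever $0\leq t\leq1$, and for \eqref{minGe} whenever
$t\geq1$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Between any two points, the functions $G$ and $g$ change exactly as the
constraints and the objective of some LP problem with data in $\bm{A}^*$
and~$\bm{c}$. A stable basis is optimal for that LP problem, so the basic
constraints control the objective on the whole space. The same holds for each
realization, and the worst case formula follows, whether the basis is
degenerate or not.

We have not addressed the other two questions of \cite{Hla2025}: the
complexity of computing $\lo{f}$ when a stable basis is given, and a formula
for $\lo{f}$ when there is none.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
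\end{document}
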